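# On Tracking Equilibria of Turn-Based Zero-Sum Games under Unknown Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-play in a two-player zero-sum turn-based stochastic game whose rewards and transitions change over time. The learner observes one play per round, and its regret is the cumulative duality gap of the strategies it uses. We design the Random-Window Self-Play (RW-SP) algorithm and show that its regret over $T$ rounds is $\tilde O(\min\{\sqrt{LT},\,D^{1/3}T^{2/3}+\sqrt T\})$. Here $L$ is the number of stationary pieces and $D$ is the total drift, and the algorithm knows neither. These rates match the lower bounds for a single-agent bandit. They improve the rates $L^{1/3}T^{2/3}$ and $D^{1/5}T^{4/5}$ previously available for these games. RW-SP uses pure strategies with one bit of memory. A second algorithm uses pure Markov strategies and loses a factor $T^{o(1)}$.

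## I. Introduction

Self-play is a standard way to obtain strategies that an opponent cannot exploit, with uses in game playing, security and robust control. When the environment changes without notice, the learner must keep checking that its strategies remain safe, and these checks have a cost.

Equilibrium tracking makes this tradeoff precise. In each round the learner selects a strategy for each player, observes one play, and is charged the duality gap of the selected pair. Detecting a change of size $\varepsilon$ takes about $\varepsilon^{-2}$ plays. In a bandit, an arm needs such a test only if it is nearly optimal, so each test play costs about $\varepsilon$. In a game, the strategy that performs the test may itself be highly exploitable, and each test play may cost a constant.

For stationary games, self-play with upper and lower confidence bounds has regret $\tilde O(\sqrt T)$ [1], [2]. For a single agent in a changing environment, the optimal rates are $\sqrt{LT}$ and $D^{1/3}T^{2/3}$ [3], [4]. They are attained without prior knowledge for bandits in [5], [6] and for reinforcement learning in [7]. Finer measures of change are treated in [8], [9]. These methods use the fact that regret is a shortfall in the learner's own reward, which is false for the duality gap.

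Time-varying matrix games with gradient feedback are studied in [10]. The closest work to ours is that of Jiang et al. [11], who identify the testing difficulty described above and give a reduction for general multi-agent games with bandit feedback. Their regret is $\tilde O(D^{1/4}T^{3/4})$ for known $D$. Without prior knowledge, its leading term is $\tilde O(\min\{L^{1/3}T^{2/3},D^{1/5}T^{4/5}\})$. This leaves a polynomial gap to the single-agent lower bounds.

In this paper, we close that gap for turn-based zero-sum games. We make three contributions. First, we prove a stability property of these games: two models that are close wherever exploration is cheap also agree on where exploration is cheap. Second, we use this property to obtain the optimal rates in $L$, $D$ and $T$, for tabular games and for linear mixture games. Third, we show that the same exponents are attainable with pure Markov strategies. The random dyadic schedule, the doubling blocks and the test on accumulated cost are adapted from [6], [7]. Trigger strategies are a classical device [12].

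Section II states the problem and introduces our tools. Sections III and IV present and analyze the two algorithms. Section V specializes the results and gives the lower bounds, and Section VI concludes.

## II. Background & Problem Description

In this section, we describe the game, the estimators used by the algorithms, and a potential function that guides exploration.

### A. The non-stationary turn-based game

The game is played on a known finite acyclic graph with initial state $s_0$. Each nonterminal state $s$ belongs to one of two players, Max or Min, and has its own finite set of moves $X(s)$. A move $x$ has a finite set of outcomes $O(x)$. An outcome $o$ specifies a reward $r(o)\ge0$ and a next state $s(o)$. Every path has at most $H$ moves and total reward at most $1$, which Min pays to Max. Let $h(s)\le H$ be the largest number of moves on a path from $s$.

A *model* $P$ assigns a distribution $P_x$ on $O(x)$ to each move. For a function $f$ of the state, write $P_xf=\sum_oP_x(o)f(s(o))$. Let $\delta_{P,P'}(x)$ be the total variation distance between $P_x$ and $P'_x$, and let $\|P-P'\|=\max_x\delta_{P,P'}(x)$.

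The minimax value $V^P$ is zero at terminal states. Elsewhere, $V^P(s)$ is the maximum or the minimum, according to the owner of $s$, of
$$Q^P(x)=\sum_oP_x(o)\big[r(o)+V^P(s(o))\big],\qquad x\in X(s).$$
The *loss* of a move $x\in X(s)$ is $\Delta^P(x)=|V^P(s)-Q^P(x)|$. Every nonterminal state has a move of zero loss.

Unknown models $P_1,\dots,P_T$, with $T\ge2$, are fixed in advance. In round $t$ the learner selects pure strategies $\pi_t$ for Max and $\nu_t$ for Min, and observes the moves and outcomes of one play under $P_t$. Let $U_P(\pi,\nu)$ be the expected total reward under $P$. The duality gap and the regret are
$$\mathrm{Gap}_P(\pi,\nu)=\max_{\pi'}U_P(\pi',\nu)-\min_{\nu'}U_P(\pi,\nu'),\qquad R(T)=\mathbb E\sum_{t=1}^T\mathrm{Gap}_{P_t}(\pi_t,\nu_t),$$
where $\pi'$ and $\nu'$ range over all history-dependent strategies.

Put $v_t=\|P_{t+1}-P_t\|$ for $t<T$, and $v_t=0$ for $t\ge T$. The number of stationary pieces is $L=1+|\{t:v_t>0\}|$, and the total drift is $D=\sum_tv_t$. The learner knows $T$, but not $L$ or $D$.

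### B. Estimators for a nearly stationary window

An estimator is started with a budget $m\le T$ and is fed at most $m$ plays, from adaptively chosen rounds and strategies. It maintains a model $\hat P$ and widths $w(x)\ge0$, which define the ball
$$\mathcal B=\{P:\delta_{\hat P,P}(x)\le w(x)\text{ for all }x\}.$$
The initial pair $(\hat P,w)$ is deterministic and does not depend on $m$. We denote its ball by $\mathcal B_0$.

Let $\Gamma\ge2H\ln T$ and $\kappa\ge H$, and put $\varepsilon_m=\sqrt{\Gamma/m}$. A *$(\Gamma,\kappa)$-estimator* has the following two properties.

- **(E1)** With probability at least $1-T^{-3}$, at all times, $\mathcal B$ contains every model $P_u$, $1\le u\le T$, such that $\|P_u-P_t\|\le\varepsilon_m/\kappa$ for all rounds $t$ fed so far.
- **(E2)** The widths of all the moves fed to the estimator, each evaluated before its play, sum to at most $m\varepsilon_m$.

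Section V constructs such estimators. Our bounds are stated in terms of
$$R^*=\min\Big\{\sqrt{\Gamma LT},\ (\kappa\Gamma D)^{1/3}T^{2/3}+\sqrt{\Gamma T}\Big\}.$$

### C. The exploration potential

For a model $P$, a function $c\ge0$ on moves, and a number $\theta\ge0$, define $\Phi=\Phi[P,c,\theta]$ to be zero at terminal states and
$$\Phi(s)=\min\Big\{1,\ \max_{x\in X(s)}\big[c(x)-\theta\Delta^P(x)+P_x\Phi\big]\Big\}\tag{1}$$
elsewhere. This is the truncated value of a problem in which the players cooperate to collect the bonus $c$ and pay $\theta$ per unit of loss. The maximum in (1) is nonnegative because some move has zero loss. Hence $0\le\Phi\le1$.

Backward induction gives a *comparison principle*. Suppose that $\psi\ge0$ and that, at every nonterminal $s$, either $\psi(s)\ge1$ or
$$\psi(s)\ge c(x)-\theta\Delta^P(x)+P_x\psi\quad\text{for all }x\in X(s).$$
Then $\Phi[P,c,\theta]\le\psi$.

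It follows that $\Phi$ is nondecreasing in $c$ and nonincreasing in $\theta$, and that
$$\Phi[P,c_1+c_2,\theta_1+\theta_2]\le\Phi[P,c_1,\theta_1]+\Phi[P,c_2,\theta_2].\tag{2}$$
For a constant $v\ge0$, we also have $\Phi[P,v,0]\le Hv$.

## III. The RW-SP Algorithm in a Changing Environment

In this section, we present RW-SP and bound its regret. From now on, $\theta=1/(64H)$.

### A. The RW-SP algorithm

A *script* $\sigma$ selects one move at every nonterminal state. Given $\sigma$ and a model $\hat P$, the *trigger pair* is defined as follows. Each player follows $\sigma$ as long as all earlier moves of the current play agree with $\sigma$. After a deviation, the player uses moves with $\Delta^{\hat P}=0$. These strategies need one bit of memory, and in self-play they follow $\sigma$.

The algorithm learns afresh on windows of random length. It restarts when no single model is consistent with all its windows, or when one window has been too costly.

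**Algorithm 1: RW-SP.** Input: a $(\Gamma,\kappa)$-estimator. Set $W\leftarrow1$ and repeat the following until round $T$.

1. Open a *block* consisting of the next $W$ rounds, and mark it. Independently mark each of its dyadic subintervals of length $m<W$ with probability $p_m=\frac1{10}\sqrt{m/W}$. Give each marked interval a new estimator whose budget is its length. Set $\mathcal C\leftarrow\mathcal B_0$.
2. In each round $t$ of the block:
   - (a) Let $I_t$ be the shortest marked interval containing $t$. Let $m$ be its length and $(\hat P,w)$ the state of its estimator.
   - (b) Compute $\varphi_t=\Phi[\hat P,5w,\theta]$ and a script $\sigma_t$ attaining the maxima in (1). Play the trigger pair of $(\sigma_t,\hat P)$. Record $y_t=\varphi_t(s_0)+\theta\sum_x\Delta^{\hat P}(x)$, where the sum is over the moves played.
   - (c) Feed the play to the estimator of $I_t$ only, and intersect $\mathcal C$ with its new ball.
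   - (d) If $\mathcal C=\emptyset$ or $\sum_{u\le t:\,I_u=I_t}y_u>7m\varepsilon_m$, raise an *alarm* and abandon the block.
3. Set $W\leftarrow1$ after an alarm, and $W\leftarrow2W$ otherwise.

### B. Analysis of RW-SP

We begin with the stability property. It transfers a bound on the potential from one model to another, although the two models have different losses and different dynamics.

**Lemma 1.** *Let $c\ge0$, $\delta\ge\delta_{P,P'}$ and $0\le\alpha\le1/(8H)$. Then*
$$\Phi[P',c,4\alpha]\le2\,\Phi[P,c+\delta,\alpha].$$

*Proof.* Let $\varphi=\Phi[P,c+\delta,\alpha]$. Write $V,Q,\Delta$ for the quantities under $P$, and $V',Q',\Delta'$ for those under $P'$.

**Step 1:** We show by backward induction that $|V'-V|\le\varphi$. This is clear at terminal states and where $\varphi(s)=1$. Suppose $\varphi(s)<1$ and $x\in X(s)$. Since $r(o)+V'(s(o))\in[0,1]$,
$$|Q'(x)-Q(x)|\le\delta(x)+P_x\varphi\le\varphi(s)+\alpha\Delta(x).\tag{3}$$
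If $s$ belongs to Max, then $Q(x)=V(s)-\Delta(x)$, so $Q'(x)\le V(s)+\varphi(s)$ for every $x$. A move with $\Delta(x)=0$ has $Q'(x)\ge V(s)-\varphi(s)$. Hence $|V'(s)-V(s)|\le\varphi(s)$. The case of Min is symmetric.

**Step 2:** Let $\varphi(s)<1$ and $x\in X(s)$. Step 1 and (3) give
$$\Delta(x)\le\Delta'(x)+2\varphi(s)+\alpha\Delta(x),$$
so $\Delta(x)\le2\Delta'(x)+4\varphi(s)$. Also, $\delta(x)+P_x\varphi\ge P'_x\varphi$. Substituting these into the recursion for $\varphi$ yields
$$(1+4\alpha)\varphi(s)\ge c(x)-2\alpha\Delta'(x)+P'_x\varphi.\tag{4}$$

**Step 3:** Put $\psi(s)=(1+4\alpha)^{h(s)}\varphi(s)$. Since $(1+4\alpha)^H\le e^{1/2}<2$, we have $\varphi\le\psi\le2\varphi$. Multiply (4) by $(1+4\alpha)^{h(s)-1}\in[1,2]$. Every successor $s'$ of $s$ has $h(s')\le h(s)-1$, so
$$\psi(s)\ge c(x)-4\alpha\Delta'(x)+P'_x\psi.$$
Where $\varphi(s)=1$, we have $\psi(s)\ge1$. The comparison principle completes the proof. $\square$

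We measure the discrepancy of a model $P$ from a model $P'$ by
$$\rho(P',P)=\Phi[P',2\delta_{P',P},4\theta](s_0).$$
It ignores differences that are small relative to the loss needed to reach them. By (2),
$$|\rho(P',P)-\rho(P',P'')|\le2H\|P-P''\|.\tag{5}$$

**Lemma 2.** *Let $\mathcal B$ be the ball of $(\hat P,w)$, let $\varphi=\Phi[\hat P,5w,\theta]$, and let $P'\in\mathcal B$.*

*(i) If $P\in\mathcal B$, then $\rho(P',P)\le2\varphi(s_0)$.*

*(ii) For every model $P$, $\ \Phi[\hat P,2\delta_{\hat P,P},\tfrac12](s_0)\le4\varphi(s_0)+2\rho(P',P)$.*

*Proof.* Lemma 1 gives $\Phi[P',4w,4\theta]\le2\varphi$. Part (i) follows because $\delta_{P',P}\le2w$.

For (ii), note that $\delta_{\hat P,P}\le w+\delta_{P',P}$ and $32\theta\le\frac12$. Apply Lemma 1 from $P'$ to $\hat P$ with $\alpha=8\theta$, and then apply (2):
$$\Phi[\hat P,2\delta_{\hat P,P},\tfrac12]\le2\Phi[P',3w+2\delta_{P',P},8\theta]\le2\Phi[P',3w,4\theta]+2\Phi[P',2\delta_{P',P},4\theta].$$
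Evaluating at $s_0$ proves the claim. $\square$

Next, we relate the potential to the duality gap.

**Lemma 3.** *Let $\hat P$ and $P$ be models, let $\delta=\delta_{\hat P,P}$, and let $\sigma$ be a script.*

*(i) Let $G$ be the expected sum of $\Delta^{\hat P}$ along a play of $\sigma$ under $P$. The trigger pair satisfies*
$$\mathrm{Gap}_P\le2\Phi[\hat P,2\delta,1](s_0)+2G.$$

*(ii) Let $g_\sigma$ equal $\Delta^{\hat P}$ on the moves of $\sigma$ and zero elsewhere. The pair that always follows $\sigma$ satisfies*
$$\mathrm{Gap}_P\le2\Phi[\hat P,2\delta+2g_\sigma,1](s_0).$$

*Proof.* Write $\hat V,\hat Q,\hat\Delta$ for the quantities under $\hat P$. Fix any $g\ge0$ and put $\psi=\Phi[\hat P,2\delta+2g,1]$. Consider a play of arbitrary strategies $(\pi,\nu)$ under $P$, and the process
$$Y=(\text{reward so far})+\hat V(s)-\psi(s),$$
where $s$ is the current state. Stop at the first state that is terminal or has $\psi(s)=1$. At that time, $Y$ is at most the total reward of the play.

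Before that time, the expected increment of $Y$ under a move $x$ is at least
$$\hat Q(x)-\hat V(s)+\psi(s)-\hat P_x\psi-2\delta(x)\ \ge\ \hat Q(x)-\hat V(s)-\hat\Delta(x)+2g(x).$$
The right side equals $2g(x)\ge0$ at Min's states and $2g(x)-2\hat\Delta(x)$ at Max's states. Hence
$$U_P(\pi,\nu)\ge\hat V(s_0)-\psi(s_0)-2\,\mathbb E\sum_{\text{Max's moves}}(\hat\Delta-g)^+.$$
With $+\psi$ in place of $-\psi$, the stopped process is at least the total reward, and the same argument gives
$$U_P(\pi,\nu)\le\hat V(s_0)+\psi(s_0)+2\,\mathbb E\sum_{\text{Min's moves}}(\hat\Delta-g)^+.$$

For (ii), take $g=g_\sigma$. A player who follows $\sigma$ then has sum zero against every opponent.

For (i), take $g=0$. A trigger strategy incurs positive loss only after histories that agree with $\sigma$. Against any opponent, such a history is at most as likely as in a play of $\sigma$. Each player's expected sum is therefore at most that player's share of $G$. $\square$

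We now turn to the schedule. Let $J=1+\log_2T$. For a play in round $t$, let $\xi_t$ be the sum over its moves $x$ of $(P_t)_x\varphi_t-\varphi_t(s')$, where $s'$ is the state reached by $x$. Each summand has conditional mean zero and lies in an interval of length one.

For a fixed interval $I$ of length $m$, the maximal Azuma–Hoeffding inequality shows that
$$\sum_{u\le t:\,I_u=I}\xi_u\le m\varepsilon_m\quad\text{for all }t,\tag{6}$$
except with probability $e^{-2\Gamma/H}\le T^{-3}$. Every block has $W\le T$, so at most $T^2$ intervals can occur as $I_t$. Let $\mathcal E$ be the event that (6) and (E1) hold for all of them. Then $\mathbb P(\mathcal E^c)\le2/T$.

**Lemma 4.** *For RW-SP,*
$$\mathbb E\sum_{\text{blocks}}\sqrt{\Gamma W}\le12R^*\qquad\text{and}\qquad\mathbb E\sum_ty_t\le108JR^*.$$

*Proof.* **Step 1:** We show that, on $\mathcal E$, an alarm in round $t$ of a block that began in round $a$ implies $\sum_{u=a}^{t-1}v_u>\varepsilon_W/\kappa$.

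Suppose this inequality fails. By (E1), the models $P_a,\dots,P_t$ lie in every ball produced in the block, so $\mathcal C\ne\emptyset$. Moreover, a move $x=\sigma_u(s)$ in a round $u\in[a,t]$ satisfies
$$\varphi_u(s)+\theta\Delta^{\hat P}(x)\le5w(x)+\hat P_x\varphi_u\le6w(x)+(P_u)_x\varphi_u.$$
Summing along the play gives
$$y_u\le6\sum_{x\text{ played}}w(x)+\xi_u.\tag{7}$$
By (E2) and (6), the sum tested in step 2(d) is at most $7m\varepsilon_m$. Thus no alarm is raised.

**Step 2:** Cut time after each alarm into *epochs* of lengths $\ell_1,\ell_2,\dots$. In epoch $i$ the values of $W$ double and do not exceed $\ell_i$. The epoch therefore contributes at most $4\sqrt{\Gamma\ell_i}$ to $\sum\sqrt{\Gamma W}$.

On $\mathcal E$, every epoch except possibly the last has internal drift $D_i>\varepsilon_{\ell_i}/\kappa$. So there are at most $L$ epochs, and $\sum_i\sqrt{\Gamma\ell_i}\le\sqrt{\Gamma LT}$. Every epoch except the last also satisfies
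$$\sqrt{\Gamma\ell_i}=(\Gamma\varepsilon_{\ell_i})^{1/3}\ell_i^{2/3}\le(\kappa\Gamma D_i)^{1/3}\ell_i^{2/3}.$$
By Hölder's inequality, $\sum\sqrt{\Gamma W}\le4R^*$ on $\mathcal E$. Outside $\mathcal E$ the sum is at most $4T\sqrt\Gamma$, which adds at most $8\sqrt\Gamma\le8R^*$ to its expectation.

**Step 3:** Since $y_t\le2$, the test in step 2(d) limits the total charged to a marked interval of length $m$ to $7\sqrt{\Gamma m}+2\le9\sqrt{\Gamma m}$. Conditionally on the history before a block, its expected total is at most
$$9\Big(\sqrt{\Gamma W}+\sum_{m<W}\frac Wm\,p_m\sqrt{\Gamma m}\Big)\le9J\sqrt{\Gamma W}.$$
Here and below, $m$ ranges over powers of two. Summing over blocks completes the proof. $\square$

It remains to control the changes that raise no alarm. Let $\mathcal C_t$ be the set $\mathcal C$ at the start of round $t$. It is nonempty, it lies in the ball used in round $t$, and it shrinks within a block. Define
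$$\rho_t=\inf_{P'\in\mathcal C_t}\rho(P',P_t).$$

**Lemma 5.** *For RW-SP, $\ \mathbb E\sum_t\rho_t=O(JR^*)$.*

*Proof.* **Step 1:** Call round $t$ *$m$-unstable* if $\sum_{u=t}^{t+2m-1}v_u>\varepsilon_m/\kappa$, and *$m$-stable* otherwise. The number $n_m$ of $m$-unstable rounds is at most $\min\{T,\,2mL,\,2m\kappa D/\varepsilon_m\}$. Since $m=\Gamma/\varepsilon_m^2$,
$$\varepsilon_mn_m\le\min\Big\{\varepsilon_mT,\ \frac{2\Gamma L}{\varepsilon_m},\ \frac{2\kappa\Gamma D}{\varepsilon_m^2}\Big\}\le2R^*.\tag{8}$$
The last inequality takes the geometric mean of the first two terms, and the geometric mean of the first and third with weights $2/3$ and $1/3$.

**Step 2:** Fix a block, condition on the history before it, and fix $m<W$. Let $I$ be a dyadic subinterval of length $m$ with first round $b$. Call $I$ *suspect* if all of the following hold:

- round $b$ is played in this block;
- $\|P_t-P_b\|\le\varepsilon_m/\kappa$ for all $t\in I$ with $t\le T$;
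- $\rho_b>28\varepsilon_m$.

Call $I$ *effective* if it is marked and at least half of its rounds lie in no shorter marked interval.

We claim that, on $\mathcal E$, the block plays no round after an interval $I$ that is both suspect and effective. Otherwise no alarm occurs in $I$, and at least $m/2$ rounds $u$ have $I_u=I$. One of these rounds satisfies $\varphi_u(s_0)\le y_u\le14\varepsilon_m$. By (E1), the ball used in round $u$ contains $P_b$. Any $P'\in\mathcal C_u$ lies both in this ball and in $\mathcal C_b$. Lemma 2(i) now gives
$$\rho_b\le\rho(P',P_b)\le28\varepsilon_m,$$
which is a contradiction.

**Step 3:** A given round of $I$ lies in a shorter marked interval with probability at most $\frac1{10}\sum_{j\ge1}2^{-j/2}<\frac14$. By Markov's inequality, $I$ is effective with probability at least $p_m/2$.

Effectiveness depends only on the marks of $I$ and its subintervals, and these do not influence the rounds before $b$. It is therefore independent of the event that $I$ is suspect and no earlier interval of length $m$ was both suspect and effective. So the expected number of suspect intervals, up to and including the first effective one among them, is at most $2/p_m=20\sqrt{W/m}$. By Step 2, on $\mathcal E$ this count includes every suspect interval of length $m$.

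**Step 4:** Let $t$ be an $m$-stable round of the block with $\rho_t>30\varepsilon_m$. Let $b>t$ be the first round of the next dyadic interval of length $m$. If the block plays round $b$, then $\mathcal C_b\subseteq\mathcal C_t$, and (5) with $\kappa\ge H$ gives $\rho_b\ge\rho_t-2\varepsilon_m$. That interval is then suspect.

There are at most $m$ rounds $t$ of the block for which the block does not play $b$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\substack{t\text{ in the block}\\ m\text{-stable}}}\varepsilon_m\mathbf 1_{\{\rho_t>30\varepsilon_m\}}\Big]\le m\varepsilon_m\big(1+20\sqrt{W/m}\big)\le21\sqrt{\Gamma W}.\tag{9}$$

Finally, $\rho_t\le1\le\varepsilon_1$ and $30\sqrt2<43$. Considering the smallest $m<W$, if any, with $\rho_t>30\varepsilon_m$ shows that
$$\rho_t\le43\Big(\varepsilon_W+\sum_{m<W}\varepsilon_m\mathbf 1_{\{\rho_t>30\varepsilon_m\}}\Big).$$
The terms $\varepsilon_W$ sum to at most $\sqrt{\Gamma W}$ in each block. Summing over blocks and the at most $J$ scales, and using (8), (9) and Lemma 4, we obtain $\mathbb E[\mathbf 1_{\mathcal E}\sum_t\rho_t]=O(JR^*)$. The event $\mathcal E^c$ adds at most $2$. $\square$

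These lemmas yield the regret bound.

**Theorem 6.** *For every sequence of models, RW-SP with a $(\Gamma,\kappa)$-estimator satisfies*
$$R(T)=O\Big(H\ln T\cdot\min\Big\{\sqrt{\Gamma LT},\ (\kappa\Gamma D)^{1/3}T^{2/3}+\sqrt{\Gamma T}\Big\}\Big),$$
*where the implied constant is universal.*

*Proof.* Apply Lemma 3(i) with $P=P_t$, and denote its quantity $G$ by $G_t$. Then apply Lemma 2(ii) and take the infimum over $P'\in\mathcal C_t$. This gives
$$\mathrm{Gap}_{P_t}(\pi_t,\nu_t)\le8\varphi_t(s_0)+2G_t+4\rho_t.$$
The conditional expectation of $y_t$ just before the play is $\varphi_t(s_0)+\theta G_t$. Therefore
$$R(T)\le128H\,\mathbb E\sum_ty_t+4\,\mathbb E\sum_t\rho_t,$$
and Lemmas 4 and 5 complete the proof. $\square$

## IV. The RW-MSP Algorithm in a Changing Environment

In this section, we remove the bit of memory. Random-Window Markov Self-Play (RW-MSP) uses strategies that depend only on the current state.

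### A. The RW-MSP algorithm

A script may contain costly moves at states that self-play rarely visits but that an opponent can reach. RW-MSP guards against this by lowering the price of loss until a further reduction no longer increases the potential by a large factor. Let
$$\theta_i=\theta(8H)^{-i},\qquad\Lambda=\exp\sqrt{\ln(8H)\ln T}.$$

**Algorithm 2: RW-MSP.** Run Algorithm 1 with step 2(b) replaced by the following.

1. For $i=0,1,\dots$, compute $\varphi^{(i)}=\Phi[\hat P,5w,\theta_i]$. Select the first $i$ with
$$\varphi^{(i+1)}(s_0)\le\Lambda\max\{\varphi^{(i)}(s_0),1/T\}.$$
2. Set $\varphi_t=\varphi^{(i)}$, and let $\sigma_t$ attain the maxima in its recursion.
3. Let both players always follow $\sigma_t$, and record $y_t=\varphi_t(s_0)$.

If the first $j\ge1$ indices are rejected, then $1\ge\varphi^{(j)}(s_0)>\Lambda^j/T$. The selected index therefore satisfies $i\le\ln T/\ln\Lambda$, and so $(8H)^i\le\Lambda$.

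### B. Analysis of RW-MSP

**Theorem 7.** *For every sequence of models, RW-MSP with a $(\Gamma,\kappa)$-estimator satisfies*
$$R(T)=O\Big(H^2e^{2\sqrt{\ln(8H)\ln T}}\,R^*\ln T\Big).$$

*Proof.* **Step 1:** The proofs of Lemmas 4 and 5 use step 2(b) only through (7) and the inequalities $\Phi[\hat P,5w,\theta](s_0)\le y_t\le2$. The latter hold because $\varphi^{(i)}$ is nondecreasing in $i$. Inequality (7) follows from the same telescoping sum, with $\theta_i$ in place of $\theta$. Thus both lemmas hold for RW-MSP.

**Step 2:** Fix a round, with selected index $i$. Write $f=\varphi^{(i+1)}$, $g=g_{\sigma_t}$ and $\hat\Delta=\Delta^{\hat P}$. Let $f(s)<1$ and $x=\sigma_t(s)$. Since the maximum in (1) is nonnegative,
$$\theta_i\hat\Delta(x)\le5w(x)+\hat P_x\varphi^{(i)}\le5w(x)+\hat P_xf\le f(s)+\theta_{i+1}\hat\Delta(x).$$
Hence $g(x)\le2f(s)/\theta_i$ for every $x\in X(s)$.

Put $\psi(s)=4h(s)f(s)/\theta_i$. At a nonterminal state with $f(s)<1$, every move $x$ satisfies $\hat P_xf\le f(s)+\theta_{i+1}\hat\Delta(x)$. It follows that
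$$2g(x)+\hat P_x\psi\le\frac{4f(s)}{\theta_i}+\frac{4(h(s)-1)}{\theta_i}\big(f(s)+\theta_{i+1}\hat\Delta(x)\big)\le\psi(s)+\tfrac12\hat\Delta(x).$$
Where $f(s)=1$, we have $\psi(s)\ge1$. By the comparison principle and the choice of $i$,
$$\Phi[\hat P,2g,\tfrac12](s_0)\le\psi(s_0)\le256H^2\Lambda^2(y_t+1/T).$$

**Step 3:** Lemma 3(ii), inequality (2) and Lemma 2(ii) now give
$$\mathrm{Gap}_{P_t}(\pi_t,\nu_t)\le8y_t+4\rho_t+512H^2\Lambda^2(y_t+1/T).$$
Summing over $t$ and applying Lemmas 4 and 5 proves the theorem. $\square$

**Remark 1 (Comparison of RW-SP and RW-MSP).** On a game tree the state determines the history, so RW-SP already uses Markov strategies. On a general graph, RW-MSP pays an extra factor $H\Lambda^2$. This factor is $T^{o(1)}$ for fixed $H$, and it is at most $H(8H)^{1/a}T^a$ for every $a>0$.

## V. Illustrations

In this section, we construct estimators for two classes of games, apply the results to a bandit problem, and show that the rates are optimal. The notation $\tilde O$ hides logarithmic factors.

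### A. Tabular games

Suppose that $N$ moves are uncertain and that each has at most $B$ outcomes. The other moves have known, fixed laws. An episodic turn-based Markov game with $S$ states, $A$ actions and $H$ steps has this form with $N=SAH$ and $B=2S$, after its rewards in $[0,1]$ are randomly rounded to $\{0,1\}$ and divided by $H$.

**Corollary 8.** *In a tabular game, RW-SP achieves*
$$R(T)=\tilde O\Big(\min\Big\{\sqrt{H^3BNLT},\ (H^5BND)^{1/3}T^{2/3}+\sqrt{H^3BNT}\Big\}\Big).$$

*Proof.* Let $\beta=B+\ln(NT^4)$ and $\eta_m=\sqrt{\beta N/(Hm)}$. For an uncertain move that has been fed $n$ times, use the empirical law (uniform if $n=0$) and the width
$$w(x)=\min\big\{1,\ \sqrt{\beta/(n+1)}+\eta_m\big\}.$$
Known moves receive their true laws and width zero.

Apply the Azuma–Hoeffding inequality with a union bound over uncertain moves, subsets of outcomes, and $1\le n\le T$. With probability at least $1-N2^BTe^{-\beta}\ge1-T^{-3}$, every empirical law is within $\sqrt{\beta/(2n)}\le\sqrt{\beta/(n+1)}$ of the average of the laws that generated it. This gives (E1) with tolerance $\eta_m$.

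A move occurs at most once per play. By the Cauchy–Schwarz inequality, the widths sum to at most $2\sqrt{\beta NHm}+Hm\eta_m=3\sqrt{\beta NHm}$. Theorem 6 therefore applies with $\Gamma=9\beta NH$ and $\kappa=3H$. $\square$

Each round requires two backward inductions and one linear feasibility problem per uncertain move. The running time is thus polynomial in $T$ and the size of the graph.

### B. Linear mixture games

Suppose that $(P_t)_x(A)=\langle f(x,A),\mu_t\rangle$ for all $A\subseteq O(x)$. The features $f(x,A)\in\mathbb R^d$ are known and have norm at most $1$, and the unknown parameters satisfy $\|\mu_t\|\le\sqrt d$.

**Corollary 9.** *In a linear mixture game, regardless of the number of states, RW-SP achieves*
$$R(T)=\tilde O\Big(\min\Big\{dH^2\sqrt{LT},\ d^{5/6}H^{13/6}D^{1/3}T^{2/3}+dH^2\sqrt T\Big\}\Big).$$

*Proof.* Let $\iota=\ln(1+HT)$, $\eta_m=\sqrt{d/(Hm)}$ and $b=4\sqrt{d\iota}$. The estimator runs ridge regression with Gram matrix $M=I+\sum ff^\top$ and estimate $\hat\mu$, updated after each play. As in [13], it uses the most uncertain regression target. Before a play, let $A_x$ maximize $\|f(x,A)\|_{M^{-1}}$. Each move $x$ played contributes the feature $f(x,A_x)$ and the response $\mathbf 1_{\{o\in A_x\}}$.

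Let $\hat P$ be a model whose parameter lies in the ellipsoid $\|\mu-\hat\mu\|_M\le b$, or an arbitrary model if there is none. Let $w(x)=2b\|f(x,A_x)\|_{M^{-1}}$.

The noise terms $\zeta$ are conditionally $\frac12$-sub-Gaussian. By [14, Theorem 1], with probability at least $1-T^{-3}$ and at all times,
$$\Big\|\sum f\zeta\Big\|^2_{M^{-1}}\le\tfrac12\ln\big(T^3\sqrt{\det M}\big)\le4d\iota.$$
Suppose $P_u$ is within $\eta_m$ of all the models fed. Its vector of misspecification errors has Euclidean norm at most $\eta_m\sqrt{Hm}=\sqrt d$, so it adds at most $\sqrt d$ to $\|\mu_u-\hat\mu\|_M$. The regularization adds at most another $\sqrt d$. Thus $\mu_u$ lies in the ellipsoid, which gives (E1) with tolerance $\eta_m$.

For one play, let $z\le H$ be the sum of $\|f\|^2_{M^{-1}}$ over its features. The play multiplies $\det M$ by at least $1+z$, and $z\le2H\ln(1+z)$. The values of $z$ therefore sum to at most $2Hd\iota$. By the Cauchy–Schwarz inequality, the widths sum to at most $2b\sqrt{2H^2d\iota m}$. Theorem 6 applies with $\Gamma=128d^2H^2\iota^2$ and $\kappa=\sqrt{\Gamma H/d}$. $\square$

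### C. Tracking the $k$-th best arm

Consider a bandit with $N$ Bernoulli arms of means $\mu_t(i)$, and let $\mu_t^{(k)}$ be the $k$-th largest mean. Learning to play the $k$-th best arm is studied in [15] for fixed means. It is studied in [16] for changing means, given a known growth rate of $L$ and a minimum separation between the arms. Neither assumption is needed here.

**Corollary 10.** *For every $k$, a policy that knows neither $L$ nor $D$ selects arms $a_t$ with*
$$\mathbb E\sum_t\big|\mu_t(a_t)-\mu_t^{(k)}\big|=\tilde O\Big(\min\Big\{\sqrt{NLT},\ (ND)^{1/3}T^{2/3}+\sqrt{NT}\Big\}\Big).$$

*Proof.* Max selects a set of $k$ arms, Min selects one of them, and a final move, which depends only on that arm, draws its reward. This game has $H=3$, $B=2$, $N$ uncertain moves, and value $\mu_t^{(k)}$. Both $\mu_t(a_t)$ and the value lie between $\min_\nu U_{P_t}(\pi_t,\nu)$ and $\max_\pi U_{P_t}(\pi,\nu_t)$. Their distance is thus at most the duality gap, and Corollary 8 applies. $\square$

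The same proof tracks $\max_{A\in\mathcal F}\min_{i\in A}\mu_t(i)$ for any family $\mathcal F$ of nonempty sets of arms, with no dependence on $|\mathcal F|$.

### D. Optimality of the rates

The standard bandit lower bounds [3], [4] apply. For $m\ge N\ge2$, let a uniformly random arm have mean $\frac12+\frac14\sqrt{N/m}$, and let the others have mean $\frac12$. Every policy then has expected regret $\Omega(\sqrt{Nm})$ over $m$ rounds [3, proof of Theorem 5.1].

Concatenating $L$ independent instances gives regret $\Omega(\sqrt{NLT})$ for $L\le T/N$, with drift $O(L\sqrt{NL/T})$. Taking $L$ of order $(D^2T/N)^{1/3}$ gives $\Omega((ND)^{1/3}T^{2/3})$ for $\sqrt{N/T}\le D\le T/N$. Both bounds hold even if $L$ and $D$ are known.

A bandit is a game in which only Max moves, and its duality gap is the usual regret. Hence Corollary 8 is optimal in $N$, $L$, $D$ and $T$, up to logarithmic factors.

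Corollary 10 is optimal in the same sense for every $k$. If $k\le(N+1)/2$, give $k-1$ arms mean $1$ and place the hard instance on the remaining arms. The added arms reveal nothing and cost at least as much as any other arm. For larger $k$, replace each reward $r$ by $1-r$.

## VI. Conclusion and Future Directions

We showed that, in its dependence on the horizon and on the amount of change, tracking an equilibrium of a turn-based zero-sum game is no harder than tracking the best arm of a bandit. No prior knowledge of the changes is needed. The reason is Lemma 1: a fresh run of the learning rule tests all the strategies currently in use, at the ordinary cost of learning.

Several questions remain. We have not shown that the factors of $H$, $B$ and $d$ are optimal, and we do not know whether the subpolynomial factor for Markov strategies is necessary. Our proofs use both perfect information and the zero-sum property. It would also be of interest to count only the changes that affect optimal play, as [8], [9] do for bandits.
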